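# AN EXACT NESTED BENDERS ALGORITHM FOR BOUNDED MIXED INTEGER PROBLEMS. COMPLEXITY IN TERMS OF THE SHORTEST FAMILY OF CUTS

Claude

*Autonomous unpublished manuscript*

**Abstract** – We give a finite and exact nested Benders algorithm for bounded rational mixed integer linear problems on a tree with $n$ nodes and at most $d$ coupling variables per node, continuous or integer. It solves only lagrangean subproblems over polyhedral perturbation regions. Suppose that some cuts and regions of total binary length $K$ would let nested decomposition, with lexicographic tie breaking, stop. Without knowing them, the algorithm stops within $8K$ iterations and $(dKn)^{O(d)}$ subproblems. For fixed $d$, any algorithm that sees the data only through such subproblems may need $K^{d/4-o(1)}$ of them. If binary variables may be added, and the time spent selecting cuts is not counted, polynomially many subproblems suffice in every dimension for cuts written with sums, maxima and minima.

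**Keywords:** Benders decomposition, lagrangean relaxation, perturbation region, nested decomposition, finite convergence, mixed integer linear problem.

## 1. INTRODUCTION

Benders decomposition [4] replaces a subproblem by cuts that bound its *recourse function* from below. If the subproblem has integer variables, this function is in general nonconvex and discontinuous, and globally valid linear cuts reach only its convex envelope.

Cerisola and Ramos [8] restrict the lagrangean subproblem to a *perturbation region*, which they tighten with linear *perturbation cuts*. Their main proposition states that, for one master problem and one subproblem, the resulting algorithm is finite and ends with an optimal solution. It gives no bound on the work. Section 4 shows that the statement can fail when a noncoupling master variable has a cost, so a single region is not enough for their scheme.

Finite nested algorithms are known for binary coupling variables [21] and for bounded integer ones [16]. For two stages, exact algorithms have been built on nonconvex dual functions [7,17]. With several stages and continuous coupling variables, scaled cuts [18,19], augmented lagrangean cuts [1,20] and ReLU cuts [2,10] converge in the limit or up to a tolerance $\varepsilon$. The iteration bounds in [14,20] grow at least like $\varepsilon^{-d}$ and refer to the worst problem of a class. To our knowledge, none of these methods has been shown to stop early whenever a few well chosen cuts would suffice.

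We prove such a guarantee for bounded rational problems on any tree, without complete recourse or Lipschitz assumptions. Let $K$ be the binary length of any family of cuts and regions that satisfies the lexicographic stopping rule of section 2.1.

- The main result, Proposition 1, gives exact termination within $8K$ iterations and $(dKn)^{O(d)}$ lagrangean subproblems. No integer variable is added to any subproblem. For fixed $d$ the effort is therefore polynomial in $n$ and in the length of the best family for the given problem.
- Proposition 2 shows that the exponent must be linear in $d$ for every algorithm that sees the data only through lagrangean subproblems.
- Proposition 3 removes $d$ from the exponent by allowing additional binary variables. It concerns cuts written with sums, maxima and minima, and it bounds only the number and size of the subproblems.

Reweighting candidates and drawing an $\varepsilon$-net is the technique of Clarkson [9] and of Brönnimann and Goodrich [5]. Section 6 uses multiplicative weights [15], and Appendix A uses exact penalization [12,20]. Learning from implications between points also appears in program verification [11]. The step specific to this paper is Lemma 3, which obtains information about the unknown cuts from a single witness per node. The results are theoretical: the polynomials have high degree, and $n$ counts all the nodes of the tree.

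Section 2 defines the problem and the length of a family of cuts. Section 3 develops the algorithm and proves its convergence, and section 4 gives an example. Section 5 contains the lower bound and section 6 the variant with binary variables.

## 2. RECOURSE FUNCTIONS AND LAGRANGEAN SUBPROBLEMS

Consider a tree with $n\ge2$ nodes and root $0$. Node $v$ has parent $v^-$ and set of children $\operatorname{ch}(v)$. The problem is

$$
(P)\qquad \min\Big\{\sum_v c_v(z_v,x_v,y_v):\ (z_v,x_v,y_v)\in X_v,\ \ z_0=\xi,\ \ z_v=x_{v^-}\ (v\ne0)\Big\}. \tag{2.1}
$$

The coupling variables $x_v$, their copies $z_v$ and the given rational point $\xi$ lie in a full dimensional rational box $B\subset\mathbb R^d$. The variables $y_v$ are local and their number is arbitrary. Each $X_v$ is the set of mixed integer points of a rational polytope. Each $c_v$ is rational and affine, and after adding constants we have $0\le c_v\le M$ on $X_v$ for a known $M$. Scenario probabilities, if any, are included in the costs.

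With $\min\emptyset=\infty$, the recourse functions are

$$
\theta_v(z)=\min\Big\{c_v(z,x,y)+\sum_{u\in\operatorname{ch}(v)}\theta_u(x):\ (z,x,y)\in X_v\Big\}. \tag{2.2}
$$

A *lagrangean subproblem* is a problem

$$
\min\{\lambda_0c_v+\lambda z+\mu x:\ (z,x,y)\in X_v,\ (z,x,c_v)\in R\} \tag{2.3}
$$

with rational multipliers and a rational polyhedron $R$. Its solver reports infeasibility or the part $(z,x,c_v)$ of an optimal solution. The part $y$ is used only in the final output.

### 2.1. Approximations and stopping rule

Given lower semicontinuous functions $F_v:B\to[0,\infty]$, put

$$
g_v(z)=\min\{c_v(z,x,y)+F_v(x):\ (z,x,y)\in X_v\}. \tag{2.4}
$$

The family $F$ is an *approximation* if $F_v\le\sum_{u\in\operatorname{ch}(v)}g_u$ for all $v$. Then $F_v=0$ at the leaves, and $g_v\le\theta_v$ by induction. Hence $LB(F)=g_0(\xi)$ is a lower bound for $(P)$.

The *forward pass* of $F$ starts with $z_0=\xi$. At node $v$ it chooses $(x_v,y_v)$ so as to minimize the vector $(c_v+F_v(x),\,x)$ lexicographically over $(z_v,x,y)\in X_v$, and it passes $x_v$ to the children. If $g_v(z_v)=\infty$, the subtree of $v$ is skipped.

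We call $F$ *conclusive* if one of the following holds.

1. $LB(F)>nM$. Then $(P)$ is infeasible.
2. The forward pass produces a point at every node, with total cost $LB(F)$. Then these points solve $(P)$.

This is the usual stopping rule with zero tolerance and a fixed way of breaking ties.

**Lemma 1.** Let $F$ and $\hat F$ be approximations. Assume that $LB(\hat F)<LB(F)$, or that $F$ is conclusive and $\hat F$ is not. Then the forward pass of $\hat F$ produces, at some node $v$, a point with $\hat F_v(x_v)<F_v(x_v)$.

*Proof.* Suppose that $\hat F_v(x_v)\ge F_v(x_v)$ at all the points produced. In both cases $LB(\hat F)$ is finite, so a point is produced at the root and $LB(\hat F)\ge LB(F)$. This settles the first case.

In the second case $LB(F)\le LB(\hat F)\le nM$. The forward pass of $F$ therefore gives a feasible solution $(z_v^*,x_v^*,y_v^*)$ whose costs $c_v^*$ add up to $LB(F)$. Put $t_v=g_v(z_v^*)$. Then

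$$
t_v=c_v^*+F_v(x_v^*)\le c_v^*+\sum_{u\in\operatorname{ch}(v)}t_u .
$$

These inequalities add up to $t_0\le\sum_vc_v^*$, which is an equality, so each of them is an equality. Thus $t_v$ is the cost of the solution on the subtree of $v$, and $t_v\ge\theta_v(z_v^*)$. It follows that

$$
\hat F_v(x_v^*)\le\sum_{u\in\operatorname{ch}(v)}\theta_u(x_v^*)\le\sum_{u\in\operatorname{ch}(v)}t_u=F_v(x_v^*).
$$

If the forward pass of $\hat F$ arrives at $v$ with $z_v^*$, it consequently produces a point $x_v$, of cost $c_v$. In the lexicographic order,

$$
\begin{aligned}
(c_v^*+F_v(x_v^*),x_v^*)&\succeq(c_v^*+\hat F_v(x_v^*),x_v^*)\succeq(c_v+\hat F_v(x_v),x_v)\\
&\succeq(c_v+F_v(x_v),x_v)\succeq(c_v^*+F_v(x_v^*),x_v^*).
\end{aligned}
$$

All these vectors are equal. By induction from the root, $x_v=x_v^*$ and $c_v=c_v^*$ at every node, and $LB(\hat F)=LB(F)$. So $\hat F$ is conclusive, a contradiction. ∎

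### 2.2. Length of an approximation

A *cut* is an integer vector $h=(\alpha,\beta,q)\in\mathbb Z^d\times\mathbb Z\times\mathbb Z_{>0}$, read as the function $h(x)=(\alpha x+\beta)/q$. It can serve as an optimality cut $\theta\ge h(x)$ or as a perturbation cut $\pm h(x)\ge0$.

Its *length* is $|h|=(d+3)(b+1)$, where $b\ge1$ is the least integer such that all its entries are below $2^b$ in absolute value. Fewer than $2^{(d+2)(b+1)}$ cuts have a given $b$, so

$$
|h|\ge8,\qquad\sum_h2^{-|h|}\le1. \tag{2.5}
$$

The *cells* of a finite set $H$ of affine functions are the full dimensional sets $\{x\in B:\sigma_hh(x)\ge0,\ h\in H\}$ with $\sigma_h=\pm1$. They cover $B$.

**Definition.** An approximation $F$ is *written in* $H$ if, for every node $v$, every cell $C$ of $H$ and every $x\in C$, there are $h_u\in H\cup\{0,\infty\}$, $u\in\operatorname{ch}(v)$, such that

$$
h_u\le g_u\ \text{ on }C,\qquad F_v(x)\le\sum_{u\in\operatorname{ch}(v)}h_u(x). \tag{2.6}
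$$

It has *length at most* $K$ if it is written in a set of cuts $H$ with $\sum_{h\in H}|h|\le K$.

The choice $h_u=\infty$ is a feasibility cut. Each member of $H$ is counted once, however many cells and nodes use it.

**Remark 1.** The definition covers the following ways of generating cuts. Constraints that a method imposes on the copy $z$ are regarded as part of $X_u$.

- Suppose that a method accumulates continuous piecewise affine functions, each below the current $g_u$ when it is generated. Since $g_u$ only increases, $F_v=\sum_u\max\{0,\text{functions of }u\}$ is an approximation. It is written in the affine pieces together with the equations of the hyperplanes where they meet. This takes one function for a lagrangean cut [21], and at most $2^d+d$ for a ReLU cut or an augmented cut with the $\ell_1$ norm [1,10].
- Suppose that linear cuts are valid only on the members of a polyhedral subdivision of $B$, as when branching on the coupling variables [6]. Then $F_v(x)$ is the minimum over the members containing $x$. The set $H$ consists of the cuts and the facet equations.
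- For two stages, scaled cuts [19] start from a maximum $\phi$ of affine functions, say $\phi=0$. From inequalities $g_u\ge f_u-\tau_u\phi$, with $f_u$ affine and $\tau_u\ge0$, they derive the new piece $f=\sum_uf_u/(1+\sum_u\tau_u)$. Wherever $f>\phi$ we have $f\le\sum_u(f_u-\tau_u\phi)$. By induction, it suffices to put in $H$ the differences of the pieces of $\phi$ and the pieces of each $f_u-\tau_u\phi$.

**Lemma 2.** Problem $(P)$ has a conclusive approximation of finite length. It can be taken of the form $F_v=\sum_{u\in\operatorname{ch}(v)}\pi_u$, where $0\le\pi_u\le g_u$ and $\pi_u$ is a finite minimum of finite maxima of cuts.

The proof is in Appendix A.

## 3. BENDERS DECOMPOSITION

Every iteration works with a small set $A$ of cuts, which supplies both the multipliers and the perturbation regions. If the resulting approximation is not conclusive, the solutions of the lagrangean subproblems indicate how to change $A$.

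### 3.1. Optimality and feasibility cuts

The *regions* of $A$ are the cells of the set of differences of members of $A\cup\{0\}$. On each region, the functions in $A\cup\{0,\infty\}$ form a chain for the pointwise order.

The *backward pass* proceeds from the leaves to the root. For each $u\ne0$ and each region $R$, it finds the largest member $\ell_{u,R}$ of the chain with $\ell_{u,R}\le\hat g_u$ on $R$. Here $\hat g_u$ is the function (2.4) associated with

$$
\hat F_v(x)=\min_{R\ni x}\ \sum_{u\in\operatorname{ch}(v)}\ell_{u,R}(x). \tag{3.1}
$$

The zero function always qualifies, so $\ell_{u,R}\ge0$ on $R$. The regions are closed, so $\hat F_v$ is lower semicontinuous. Hence $\hat F$ is an approximation.

To find $\ell_{u,R}$, solve

$$
\min\Big\{c_u(z,x,y)+\sum_{w\in\operatorname{ch}(u)}\ell_{w,R'}(x)-h(z):\ (z,x,y)\in X_u,\ z\in R,\ x\in R'\Big\} \tag{3.2}
$$

for each $h\in A\cup\{0\}$ and each region $R'$ on which the sum is finite. We have $h\le\hat g_u$ on $R$ exactly when none of the values for $h$ is negative. We have $\ell_{u,R}=\infty$ exactly when all these problems are infeasible.

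### 3.2. Witnesses and descents

A *proposal* at $v$ is a tuple $s=(z,x,y,R)$, where $(z,x,y)\in X_v$ and $R$ is a region containing $x$, whose estimate

$$
t(s)=c_v(z,x,y)+\sum_{u\in\operatorname{ch}(v)}\ell_{u,R}(x)
$$

is finite. Each point of the forward pass of $\hat F$, together with a region attaining (3.1), is a proposal.

If $\ell_{u,R}$ is finite, the next member of the chain has failed its test. One of the problems (3.2) has then returned a proposal $s_u=(z_u,x_u,y_u,R')$ at $u$ such that

$$
z_u\in R,\qquad t(s_u)<h(z_u)\quad\text{for all }h\text{ above }\ell_{u,R}\text{ in the chain}. \tag{3.3}
$$

We store one such proposal as the *witness* of $(u,R)$.

The *successors* of a proposal $s=(z,x,y,R)$ at $v$ are the witnesses $s_u$ of $(u,R)$ for $u\in\operatorname{ch}(v)$. The *descent* from $s$ consists of $s$, its successors, their successors, and so on. It has one proposal at each node of the subtree of $v$. It need not be feasible for $(P)$, because $z_u$ may differ from $x$.

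A *wedge* is a set of cuts of the form $\{h:h(p)>t,\ h(p')\le t'\}$ or $\{h:h(p)>0>h(p')\}$, with $p,p'\in B$ and $t,t'\in\mathbb R$. The *wedges of* $s$ are

$$
\{h:\ h(x)>\ell_{u,R}(x),\ h(z_u)\le t(s_u)\},\qquad u\in\operatorname{ch}(v), \tag{3.4}
$$

$$
\{h:\ h(p)>0>h(p')\},\qquad p\ne p'\ \text{ in }\ \{x\}\cup\{z_u:u\in\operatorname{ch}(v)\}. \tag{3.5}
$$

A node with $k$ children contributes at most $k(k+2)\le k(n+1)$ wedges. A descent therefore has fewer than $n^2$.

Given an approximation $F$, we say that $s$ is *too low* if $t(s)<c_v(z,x,y)+F_v(x)$.

**Lemma 3.** No wedge of a proposal contains a member of $A$. If $F$ is written in $H$ and $s$ is too low, then some wedge of the descent from $s$ contains a member of $H$.

*Proof.* A member of $A$ does not change sign on $R$, and all the points in (3.5) lie in $R$. If $h\in A$ and $h(x)>\ell_{u,R}(x)$, then $h$ is above $\ell_{u,R}$ in the chain, and (3.3) excludes it from (3.4). This proves the first claim.

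Now let $s$ be too low, and suppose that its own wedges contain no member of $H$. We show that one of its successors is too low.

Let $C$ be a cell of $H$ containing the barycenter of the points $x$ and $z_u$, $u\in\operatorname{ch}(v)$. By (3.5), no $h\in H$ takes both signs on these points. So if one of them violated an inequality $\sigma_hh\ge0$ of $C$, the barycenter would violate it too. Hence all of them lie in $C$.

Take the functions $h_u$ of (2.6) for this $C$ and $x$. Since

$$
\sum_u\ell_{u,R}(x)<F_v(x)\le\sum_uh_u(x),
$$

some child $u$ has $h_u(x)>\ell_{u,R}(x)\ge0$. Thus $h_u=\infty$ or $h_u\in H$. In both cases $h_u(z_u)>t(s_u)$, in the second because $h_u$ is not in the wedge (3.4). As $z_u\in C$,

$$
t(s_u)<h_u(z_u)\le g_u(z_u)\le c_u(z_u,x_u,y_u)+F_u(x_u),
$$

so $s_u$ is too low.

A proposal at a leaf is never too low. Repeating the argument, we must therefore reach a proposal with a wedge that contains a member of $H$. ∎

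### 3.3. Outline of the algorithm

Let $G$ be a finite set of cuts with positive weights of total $W$. An *$\varepsilon$-net* is a subset of $G$ that meets every wedge of weight greater than $\varepsilon W$.

Wedges are intersections of two halfspaces in the $(d+1)$-dimensional space of affine functions, so they have VC dimension $O(d)$. By the theorem of Haussler and Welzl [13], a sample of

$$
r=O\big((d/\varepsilon)\log(2d/\varepsilon)\big) \tag{3.6}
$$

independent draws, with probabilities proportional to the weights, is an $\varepsilon$-net with probability at least $1/2$. In particular, a net of size at most $r$ can be found by a finite search that solves no subproblem.

The algorithm starts with $\kappa=1$.

**Step 1.** (Start a phase.) Let $G$ be the set of cuts of length at most $\kappa$, with weights $\omega(h)=2^{-|h|}$. Set $\varepsilon=1/(\kappa n^3)$.

**Step 2.** (Select cuts.) Choose an $\varepsilon$-net $A$ of size at most $r$. If $G$ is empty, take $A=\emptyset$.

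**Step 3.** (Backward pass.) Compute the functions $\ell_{u,R}$ and the witnesses.

**Step 4.** (Forward pass.) Carry out the forward pass of $\hat F$. Stop if $\hat F$ is conclusive.

**Step 5.** (Update weights.) Form the descent from each proposal of the forward pass. Double the weight of every member of $G$ in the union of their wedges. If this phase has completed $2\kappa$ iterations, double $\kappa$ and go to step 1. Otherwise go to step 2.

### 3.4. Convergence proof

**Proposition 1.** Let $(P)$ be a bounded rational problem as in section 2, and let $K\ge1$.

(a) The algorithm is finite. It ends with an optimal solution of $(P)$ or shows that $(P)$ is infeasible.

(b) If some conclusive approximation has length at most $K$, the algorithm stops within $8K$ iterations. In total it solves $(dKn)^{O(d)}$ lagrangean subproblems.

(c) If $F$ is any approximation of length at most $K$, then within the same bounds the algorithm stops or obtains a lower bound of at least $LB(F)$.

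(d) For fixed $d$, a randomized implementation achieves (b) and (c) in expected time polynomial in $K$ and the size of the data. Here each subproblem counts as one step, and its solver is assumed to return answers of polynomial size.

*Proof.* Let $F$ be the approximation of (b) or (c), written in a set $H$ of total length at most $K$. Consider the first phase with $\kappa\ge K$, so that $\kappa<2K$. Then $H\subseteq G$, and $H$ has at most $\kappa/8$ members by (2.5).

Suppose that the first $j$ iterations of this phase do not achieve the stated goal. In each of them, Lemma 1 gives a proposal of the forward pass that is too low. By Lemma 3, step 5 doubles the weight of some member of $H$. Hence

$$
\prod_{h\in H}\omega(h)\ge2^{\,j-K}. \tag{3.7}
$$

Step 5 uses at most $n$ descents, and so fewer than $n^3$ wedges. By Lemma 3 none of these meets the net $A$, so each weighs at most $\varepsilon W$. Their union weighs at most $W/\kappa$. Since $W\le1$ at the start of the phase, after $j$ iterations $W\le(1+1/\kappa)^j$. Therefore

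$$
\prod_{h\in H}\omega(h)\le(1+1/\kappa)^{j\kappa/8}\le e^{j/8}\le2^{j/4}. \tag{3.8}
$$

Together, (3.7) and (3.8) give $j\le4K/3<2\kappa$. The goal is thus achieved no later than this phase, after at most $2(1+2+\dots+\kappa)<8K$ iterations in all.

The regions are determined by at most $r(r+1)/2$ hyperplanes, so there are at most $(r+1)^{2d}$ of them. Step 3 solves at most $n(r+1)^{4d+1}$ problems (3.2). Step 4 needs $d+1$ problems (2.3) per node and region to find the lexicographic minimum. By (3.6), $r=(dKn)^{O(1)}$ in all these phases. This proves (b) and (c).

Part (a) follows from (b) and Lemma 2. Part (d) is proved in Appendix B. ∎

**Remark 2.** Part (c) does not depend on any tie breaking rule for $F$. For fixed $d$, it applies to every lower bound obtained by a method of Remark 1, under any rule for selecting cuts. The algorithm reaches that bound with a number of subproblems polynomial in $n$ and in the length of the cuts that the method has used.

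## 4. EXAMPLE

Take two nodes and $B=[0,1]^2$. In this section subscripts denote coordinates. The master problem is

$$
\min\{2y+\tfrac12(x_1+x_2)+\theta(x):\ |x_1-x_2|\le y\le1,\ x\in B\}.
$$

The subproblem, with $z\in B$ and coupling constraint $z=x$, is

$$
\begin{aligned}
\theta(z)=\min\ &y_1\\
&y_1\ge1+z_1-z_2-2y_2\\
&y_1\ge1-z_1+z_2-2(1-y_2)\\
&0\le y_1\le2,\quad y_2\in\{0,1\}.
\end{aligned}
$$

Thus $\theta(z)=1-|z_1-z_2|$, and the total cost is $1+|x_1-x_2|+\frac12(x_1+x_2)$. The only optimal $x$ is the origin, with value $1$.

Let $0<a\le1$. If an affine function $h$ satisfies $h\le\theta$ on $[0,a]^2$, then

$$
h(a/2,a/2)\le\tfrac12\big(\theta(a,0)+\theta(0,a)\big)=1-a.
$$

A master problem whose cuts are all affine and valid on that square therefore has value at most $1-a/2$.

### 4.1. A single perturbation region

The cuts of [8] are valid on the projection of the master feasible set, which is $B$. Taking $a=1$, the master value never exceeds $1/2$. The origin is a vertex of $B$, so the convexified recourse function equals $1$ there. Stopping at the origin would require a master value of $1$. Hence that algorithm cannot stop at the optimal solution.

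The step that fails is the passage from (3.35) to (3.36) in [8]. It transfers a lower bound on the total cost to the problem with convexified recourse.

### 4.2. Cuts that break along the axes

ReLU cuts and augmented cuts with the $\ell_1$ norm break only along lines parallel to the axes. Any finite family of them is affine on some square $[0,a]^2$ with $a>0$. The lower bound therefore stays below $1$.

### 4.3. The proposed method

The approximation $F_0=\theta$ is conclusive. It is written in

$$
H=\{x_1-x_2,\ \ 1+x_1-x_2,\ \ 1-x_1+x_2\},
$$

which has length $30$. Proposition 1 applies with $K=30$.

| Method | Lower bound after finitely many iterations |
|---|---|
| A. Single perturbation region | at most $1/2$ |
| B. Cuts that break along the axes | less than $1$ |
| C. Algorithm of section 3 | $1$, with the optimal solution |

## 5. LOWER BOUND FOR LAGRANGEAN SUBPROBLEMS

We now show that the exponent in Proposition 1 has the right order, already for two nodes.

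**Proposition 2.** Consider an algorithm, possibly randomized, that accesses $X_1$ only through problems (2.3), whose solver breaks ties lexicographically in $z$. Assume that it decides the feasibility of each problem with two nodes correctly with probability at least $2/3$. Then for all $d\ge1$ and $N\ge2$ there is a problem with $d$ coupling variables such that

1. it has a conclusive approximation of length at most $K=O(d^3N^2\log(dN))$, and
2. the algorithm solves at least $N^{d/2}/72$ lagrangean subproblems on it in expectation.

For fixed $d$ this is $K^{d/4-o(1)}$. For $N=2$ it is exponential in $d$, while $K$ is polynomial in $d$.

*Proof.* Let $\Gamma=\{1,\dots,N\}^d$ and $B=[1,N]^d$. For a finite rational set $S\subset B$, let $P(S)$ be the problem with zero costs and $M=0$ whose root imposes $x\in\Gamma$ and whose child imposes $z\in S$. The latter takes one binary variable per point. The variable $x$ of the child is fixed. Problem $P(S)$ is feasible exactly when $S$ meets $\Gamma$.

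*The problems.* Put $m=\lceil d/2\rceil$, $\eta=1/(4dN^2)$ and $\gamma=\eta^m/2$. For each affinely independent tuple $\sigma=(p_0,\dots,p_m)$ of points of $\Gamma$, define

$$
z_\sigma=p_0+\sum_{i=1}^m\eta^i(p_i-p_0)\in\operatorname{conv}\sigma .
$$

Let $a\in\{0,\dots,N\}^d$, and consider the integers $b_i=a(p_i-p_0)$. Since $|b_i|\le1/(4\eta)$, we have $|\sum_i\eta^ib_i|\le1/3$. If $b_j$ is the first nonzero term, then also $|\sum_i\eta^ib_i|\ge\frac23\eta^j$. So $az_\sigma$ is at distance more than $\gamma$ from every integer, unless all the $b_i$ vanish. Taking unit vectors for $a$ shows that $z_\sigma\notin\Gamma$.

Let $S$ be the set of all the $z_\sigma$. For $a\in\Gamma$, let $S_a$ consist of the $z_\sigma$ for which some $b_i\ne0$. The function

$$
\pi(x)=\max\Big\{0,\ \max_{j=1,\dots,dN^2}\big(1-|ax-j|/\gamma\big)\Big\} \tag{5.1}
$$

equals $0$ on $S_a$ and $1$ on $\Gamma$. Hence $F_0=\pi$ is a conclusive approximation of $P(S_a)$. It is written in the $3dN^2$ cuts $ax-j$ and $1\pm(ax-j)/\gamma$, each of length $O(d^2\log(dN))$. This proves claim 1 for every $P(S_a)$.

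*The answers of the solver.* Fix the random choices of the algorithm, and consider its first $k$ subproblems on $P(S)$. Each subproblem at the child asks for the lexicographic minimizer of $(\lambda z,z)$ over $S\cap R$, with $R$ convex. Choose $a$ and $p$ uniformly in $\Gamma$. We use the fact that an affine subspace of dimension $j$ contains at most $N^j$ points of $\Gamma$, because it projects injectively onto some $j$ coordinates.

Replacing $S$ by $S_a$ changes an answer $z_\sigma$ only if $a$ is orthogonal to the $m$ independent vectors $p_i-p_0$. This has probability at most $N^{-m}$.

Replacing $S$ by $S\cup\{p\}$ changes an answer only if $p\in L$. Here $L$ is the set of points of $R$ that precede the answer in the lexicographic order of $(\lambda z,z)$, or $L=R$ if the subproblem was infeasible. The set $L$ is convex and disjoint from $S$, so it cannot contain $m+1$ affinely independent points of $\Gamma$. Thus $p\in L$ has probability at most $N^{m-1-d}\le N^{-m}$.

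*Conclusion.* Take $k=\lfloor N^m/12\rfloor$. With probability at least $5/6$, the runs on $P(S_a)$ and on the feasible problem $P(S\cup\{p\})$ agree during the first $k$ subproblems. So the algorithm declares $P(S_a)$ infeasible within $k$ subproblems with probability at most $1/3+1/6$. It must declare it infeasible with probability at least $2/3$. For some $a$, it therefore solves more than $N^m/12$ subproblems with probability at least $1/6$. ∎

## 6. SUBPROBLEMS WITH ADDITIONAL BINARY VARIABLES

The proof of Proposition 2 rests on the convexity of $L$. The obstacle disappears if subproblems may contain piecewise affine terms modeled with binary variables.

An *expression* is a list of instructions. Each instruction is a cut, or the sum, maximum or minimum of two earlier instructions. The value of the expression is the positive part of the last instruction. Its length $|\pi|$ is the number of bits in a prefix free binary listing of the instructions, so $\sum_\pi2^{-|\pi|}\le1$.

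An approximation is *given by expressions* $\pi_u$, $u\ne0$, if $F_v=\sum_{u\in\operatorname{ch}(v)}\pi_u$ and $\pi_u\le g_u$ on $B$. A ReLU cut takes $O(d)$ instructions.

### 6.1. Outline of the method

For $\kappa=1,2,4,\dots$, let $G$ be the set of expressions of length at most $\kappa$, and skip the phase if $G$ is empty. Each node $u\ne0$ has its own weights $\omega_u$, of total $W_u$, starting from $\omega_u(\pi)=2^{-|\pi|}$. Put $\varepsilon=1/(8n^2)$ and $\eta=1/(4n^3)$. A phase repeats the following steps $6n^3\kappa$ times.

**Step 1.** (Select expressions.) For each $u$, choose a list of $r=O(\kappa d/\varepsilon^2)$ members of $G$. For all $(p,t)\in B\times\mathbb R$, the fraction of the list with $\pi(p)>t$ must differ by at most $\varepsilon$ from the corresponding fraction of $W_u$.

Such a list exists. The instructions of all members of $G$ have $2^{O(\kappa)}$ affine pieces in total, counting zero. The set $\{\pi\in G:\pi(p)>t\}$ is determined by the relative order of $t$ and the values of these pieces at $p$. There are thus $2^{O(\kappa d)}$ such sets, and Hoeffding's inequality with a union bound applies to a random list.

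**Step 2.** (Backward pass.) Let $\ell^i_u(p)$ be the $i$-th smallest value of the list of $u$ at $p$, with $\ell_u^0=0$ and $\ell_u^{r+1}=\infty$. These functions form a chain on all of $B$. Proceed as in section 3.1, with $B$ as the only region, to find the largest valid member $\ell_u$ and a witness $s_u$. If some $\ell_u=\infty$, stop: $(P)$ is infeasible.

Bisection needs $O(\log r)$ problems per node. Sorting takes $O(r^2)$ maxima and minima, and each maximum or minimum of bounded quantities takes one binary variable.

**Step 3.** (Forward pass.) Solve $d+1$ problems per node. Stop if the approximation is conclusive.

**Step 4.** (Update weights.) Form the descent from each proposal of the forward pass. Every proposal of a descent, at node $v$ and with point $x$, gives to each $\pi\in G$ at each $u\in\operatorname{ch}(v)$ the score

$$
\mathbf 1[\pi(x)>\ell_u(x)]-\mathbf 1[\pi(z_u)>t(s_u)]. \tag{6.1}
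$$

Let $\Delta_u(\pi)$ be the total score over all the descents. Multiply $\omega_u(\pi)$ by $1+\eta\Delta_u(\pi)$.

### 6.2. Convergence proof

**Proposition 3.** For problems as in section 2, this method is finite, and it ends with an optimal solution or shows infeasibility. If a conclusive approximation is given by expressions of total length at most $K$, it solves

$$
O\big(n^4K\,(d+\log(Kn))\big)
$$

mixed integer linear problems. Each consists of one set $X_v$ and a number of additional variables and constraints polynomial in $d$, $K$ and $n$. No bound is claimed on the time spent in steps 1 and 4.

*Proof.* Let $F$ be that approximation, with expressions $\pi_u$. Consider an iteration that does not stop, in the first phase with $\kappa\ge K$.

We first bound the mean score. Let $\ell_u=\ell_u^i$. At most $r-i$ members of the list exceed $\ell_u(x)$ at $x$. At least $r-i$ exceed $t(s_u)$ at $z_u$, since $t(s_u)<\ell_u^{i+1}(z_u)$. The mean of (6.1) over the list is therefore at most $0$, and its weighted mean over $G$ is at most $2\varepsilon$. There are at most $n$ descents, so $|\Delta_u|\le n$ and the weighted mean of $\Delta_u$ is at most $1/(4n)$.

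Next we bound the scores of the $\pi_u$. Put $e(s)=1$ if $s$ is too low for $F$, and $e(s)=0$ otherwise. If $e(s)=1$, some child has $\pi_u(x)>\ell_u(x)$. If $\pi_u(z_u)>t(s_u)$, then $e(s_u)=1$, because $\pi_u\le g_u$. So the scores that $s$ gives to the $\pi_u$, each at its own node, add up to at least

$$
e(s)-\sum_{u\in\operatorname{ch}(v)}e(s_u).
$$

Over a descent these terms telescope to the value of $e$ at its first proposal. By Lemma 1, that value is $1$ for at least one descent. Hence $\sum_u\Delta_u(\pi_u)\ge1$.

Now let $\Phi=\sum_u\ln(\omega_u(\pi_u)/W_u)$. We have $y-y^2\le\ln(1+y)\le y$ for $|y|\le1/2$, so the iteration increases $\Phi$ by at least

$$
\eta-n\cdot\eta^2n^2-n\cdot\frac{\eta}{4n}=\frac\eta2 .
$$

The phase starts with $\Phi\ge-K\ln2$, and always $\Phi\le0$. It therefore has at most $8n^3K\ln2<6n^3\kappa$ iterations that do not stop.

The method thus makes fewer than $24n^3K$ iterations in all, each with $O(n(d+\log r))$ problems. Finiteness for every $(P)$ follows from Lemma 2. ∎

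**Remark 3.** For $N=2$, the function (5.1) is an expression of length polynomial in $d$. On the problems $P(S_a)$, additional binary variables therefore reduce the number of subproblems from exponential to polynomial in $d$.

## 7. CONCLUSIONS

Lagrangean subproblems over polyhedral perturbation regions suffice to solve every bounded rational nested mixed integer linear problem exactly, provided that several regions are used. The regions and multipliers can be found with a number of iterations linear in the length of the shortest conclusive family of cuts.

The number of subproblems is polynomial for a fixed number of coupling variables, and its exponent is optimal up to a constant factor for this kind of subproblem. With additional binary variables the number becomes polynomial in every dimension, measured against cuts given by expressions. Whether the cuts of that variant can be selected efficiently remains open.

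## APPENDIX A. PROOF OF LEMMA 2

Suppose first that some $X_v$ is empty. Take $\pi_u=nM+1$ at the nodes $u\ne0$ of the path from the root to $v$, and $\pi_u=0$ elsewhere. This approximation is conclusive and is written in one constant cut. From now on, no $X_v$ is empty.

Let $\delta=\sum_{v\ne0}\|z_v-x_{v^-}\|_1$. Let $(P_\rho)$ be the problem obtained from $(P)$ by dropping the constraints $z_v=x_{v^-}$ and adding $\rho\delta$ to the cost. Fixing the integer variables and the signs in $\delta$ divides its feasible set into finitely many polytopes, on each of which $\delta$ is affine. Choose a rational $\rho>0$ such that $\rho\delta>nM$ at all their vertices with $\delta>0$.

From the leaves upwards, define $F_v=\sum_{u\in\operatorname{ch}(v)}\pi_u$ and

$$
\pi_u(p)=\min\{\rho\|z-p\|_1+c_u(z,x,y)+F_u(x):\ (z,x,y)\in X_u\}. \tag{A.1}
$$

Restricting to $z=p$ shows that $0\le\pi_u\le g_u$. So $F$ is an approximation, and $LB(F)$ is the value of $(P_\rho)$.

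*Finite length.* Each feasible choice of the integer variables in the subtree of $u$ turns (A.1) into a rational linear problem with $p$ in the right hand side. This problem has a finite value for every $p$, which by duality is a finite maximum of cuts. The function $\pi_u$ is the minimum of these maxima. Let $H$ contain all these cuts and their differences. On each cell of $H$ the cuts are ordered, so $\pi_u$ coincides with one of them. Hence $F$ is written in $H$.

*Conclusiveness.* If $(P)$ is infeasible, every vertex has $\delta>0$, and $LB(F)>nM$.

If $(P)$ is feasible, then $(P_\rho)$ has value at most $nM$. Every minimizer of $(P_\rho)$ is a convex combination of minimizing vertices of one of the polytopes, so it has $\delta=0$.

Visit the nodes with parents before children, keeping a minimizer of $(P_\rho)$ that agrees with the forward pass on the nodes already visited. At the next node $v$, this minimizer has the same $z_v$ as the forward pass, because $\delta=0$. Its cost on the subtree of $v$ is at least $g_v(z_v)$, which is therefore finite.

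Replace that part by the choice of the forward pass at $v$, completed with minimizers of (A.1). The new part has penalized cost exactly $g_v(z_v)$, so we still have a minimizer. In the end the forward pass is itself a minimizer, and its cost is $LB(F)$. ∎

## APPENDIX B. PROOF OF PROPOSITION 1(d)

Let $d$ be fixed. The set $G$ is exponentially large, so it is handled implicitly.

*Weights.* For $h=(\alpha,\beta,q)$ with $q>0$, the sign of $h(p)-t$ is that of $\alpha p+\beta-tq$. The wedges of a phase are thus bounded by at most $4\kappa n^3$ hyperplanes of $\mathbb R^{d+2}$. Add the hyperplane $q=0$ and those on which a coordinate equals $\pm2^b$, $1\le b\le\kappa$. This arrangement has polynomially many relatively open faces, which can be listed in polynomial time. On the integer points of each face, membership in $G$, membership in each wedge and the weight are constant.

*Sampling.* In fixed dimension, Barvinok's algorithm [3] counts the integer points of a rational polytope in polynomial time. Strict inequalities are handled by clearing denominators and tightening by one unit. We can therefore compute the weight of every face and choose a face with probability proportional to its weight. A uniform integer point of that face is then obtained by bisecting the coordinate ranges and counting again.

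*The net.* In step 2, let $A$ consist of $r$ independent draws. Before doubling in step 5, compute the weight of the union of the wedges. If it exceeds $W/\kappa$, repeat the iteration with a new sample and do not count the attempt. The proof in section 3.4 uses the net only to obtain this inequality, so it remains valid. By (3.6), each iteration takes at most two attempts in expectation.

*Size of the numbers.* The problems (3.2) are formed from the data and from cuts of length at most $\kappa$, so they and their witnesses have polynomial size.

In the forward pass, fix the optimal region and the integer variables at a node $v$. The lexicographic minimum is then attained at a vertex of a polytope in which $z_v$ appears only in the right hand side. By Cramer's rule, the common denominator of that vertex divides that of $z_v$ multiplied by an integer of size polynomial in $\kappa$ and the size of the data. Sizes therefore grow only additively along a path of the tree.

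All the wedges thus have polynomial size, and every attempt takes expected polynomial time. Since fewer than $8K$ iterations are needed, all with $\kappa<2K$, the claim follows. ∎
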